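# Universality of Gaussian Kernel Posteriors and the Limits of Probabilistic Safety Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe planners often learn a safety cost function with a Gaussian Process (GP), discretize candidate paths adaptively, and assemble long paths from roadmap edges that were checked one at a time. We ask which guarantees of this pipeline can hold for *every* training set. Fix the hyperparameters of the Gaussian kernel in dimension $d\ge2$. We prove that every continuous Gaussian field on a compact set is a limit in law of posteriors divided by positive deterministic functions. This division does not change which points are safe. The training sets are worst-case and of unrestricted size.

Two tight bounds follow. First, on every injective path, the best rate for the remaining risk after $m$ discretization points that is uniform over training sets is $\Theta(1/m)$. Second, consider a path with at least two edges, none covered by the others, that are safe with probabilities at least $p_i\ge p_{\min}>1/2$. Up to a factor depending only on $p_{\min}$, its worst-case safety is $\prod_i\rho(p_i)$, where $\rho(p)=\min_a \mathrm e^{a^2/2}\Phi(\Phi^{-1}(p)-a)$. This product is a valid lower bound for every continuous GP.

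## 1 Introduction

In robot motion planning and safe design of experiments, a path has to be judged before it is executed, using a safety cost function that is known only through observations. [Zimmer et al., 2020] model this function by a GP with Gaussian kernel. They discretize a path greedily, always adding the point that is most likely to be unsafe while all earlier points are safe. With equidistant points mixed in, they prove that this remaining risk is $\mathcal O(m^{-1/(1+\kappa)})$ after $m$ points, for every $\kappa>0$. Their planner, GP-PRM, keeps a roadmap edge if its safety probability exceeds a threshold $p_{\min}$.

Two questions remain. The constant in the rate depends on the training set, which changes whenever the robot collects data. What rate holds for all training sets at once? Moreover, the roadmap stores one safety probability per edge. What do these numbers guarantee for a complete path? One might expect the Gaussian kernel to help with both questions, since its posteriors are analytic and form a very special family.

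In this paper, we show that it does not help in the worst case. For $d\ge2$, and with no limit on the amount of data, the posteriors of one fixed Gaussian kernel imitate every continuous Gaussian field on a compact set, up to a positive rescaling. Consequently, the exponent in the rate above cannot be raised beyond 1 if the constant must be independent of the data. We also determine the best multiplicative safety certificate for roadmap paths with $p_{\min}>1/2$. For this we prove a product inequality for convex sets that are neither symmetric nor centered.

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the problem and outlines our construction. Sections 5 and 6 contain the results on discretization and on roadmaps. Section 7 gives a numerical comparison, and Section 8 concludes. The proofs are in the Appendix.

## 2 Related Work

Beyond [Zimmer et al., 2020], path safety under a GP has been bounded through the Borell–TIS inequality [Tebbe et al., 2024], using samples of the whole path. Edge probabilities are often simply multiplied, which gives the weights $-\log p$ [Guestrin and Ormoneit, 2001]. [Janson et al., 2015] observe that additive and multiplicative rules can be very inaccurate.

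Gaussian kernel posteriors are known to react strongly to distant data [Vazquez and Bect, 2010, Stein, 2011, Karvonen and Oates, 2026]. Those results concern the size of the posterior variance and the failure of screening. We are not aware of an earlier result on which *dependence structures* the posterior can have. Our proof uses the link between commuting matrices and limits of bivariate interpolation [de Boor and Shekhtman, 2008], together with a real version of a theorem of [Motzkin and Taussky, 1955].

The event that an edge is safe is a convex set in Gaussian space. [Royen, 2014] proved the Gaussian correlation inequality for symmetric convex sets. Applied to the sets $K\cap(-K)$, it gives the certificate $\prod_i(2p_i-1)$. [Nakamura and Tsuji, 2025] extended the inequality to centered sets and functions.

For *half-spaces*, which correspond to single points of a path, [Mulgund, 2026a] removed the centering by exponential tilting. [Mulgund, 2026b] then showed that the regular simplex is exactly extremal among half-spaces of equal measure. Our Theorem 3 carries the tilting argument of [Mulgund, 2026a] over to arbitrary convex sets, and hence to whole edges. The function $\log\rho\circ\Phi$ and the half-space case of our bound are implicit in that work.

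## 3 Safety Cost Functions Learned with GPs

Throughout, $d\ge2$. The prior on $\mathbb R^d$ has mean zero and kernel
$$k(x,x')=\lambda_g^2\exp\big(-\tfrac12(x-x')^T\Lambda_g^2(x-x')\big).$$
We fix $\lambda_g>0$, the positive definite matrix $\Lambda_g^2$, and the noise variance $\lambda^2>0$. A *training set* is a finite list of inputs with real outputs, in which inputs may repeat. The posterior field is denoted by $g$. The safety of a compact set $E$ is
$$\xi(E)=P(g>0\text{ on }E).$$

For a continuous path $h:[0,1]\to\mathbb R^d$, put $z_t=g(h(t))$. The *remaining risk* of a finite set $D\subset[0,1]$ is
$$r(D)=\max_t P(z_t\le0,\ z_s>0\text{ for all }s\in D).$$
The algorithm of [Zimmer et al., 2020] starts from $D_2=\{0,1\}$ and obtains $D_{m+1}$ by adding a maximizing $t$ to $D_m$. It stops when $r(D_m)<\epsilon$ and returns $\xi_m=\xi(h(D_m))$.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\gamma$ for standard Gaussian measure.

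## 4 Worst-Case Training Sets

### 4.1 Problem Statement

For a given path $h$, we want the order of
$$\sup_{\text{training sets}}\ \inf_{|D|\le m} r(D).$$

For roadmaps, let $E_1,\dots,E_n$ be compact sets, such as the edges of a path. We call them *non-redundant* if each $E_i$ contains a point $x_i$ that lies in no other $E_j$. This holds for any polygonal path whose edges do not overlap along a segment. The best guarantee that edge probabilities can give is
$$\Xi(p_1,\dots,p_n)=\inf\ \xi(E_1\cup\dots\cup E_n),$$
where the infimum runs over all training sets with $\xi(E_i)\ge p_i$ for every $i$.

### 4.2 The Construction

Up to a positive factor, the prior is a power series with independent Gaussian coefficients. Suppose that we want it to look like $f_0+\sum_j Z_jf_j$ on a compact set $Q$, where the $f_j$ are polynomials and the $Z_j$ are independent standard normal variables.

We first show that a tight planar cluster of observations can force the Taylor series at the cluster into any prescribed ideal containing all monomials of some degree. We then choose an ideal with generators
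$$J_j+\delta Wf_j.$$
Here $J_j$ is a monomial of high degree that is exponentially small on $Q$ compared with the positive polynomial $W$. The term $J_j$ dominates the norm of the generator, so the generators receive almost independent standard normal coefficients. The term $\delta Wf_j$ dominates the values on $Q$, so the field there has the desired form.

### 4.3 Data Requirements

The construction uses tightly clustered inputs, many repetitions, and outputs that we choose. It gives no useful bound on the size of the training set. Our examples therefore limit the guarantees that hold for all data. They say nothing about typical data, or about the asymptotic rate for one fixed posterior.

## 5 Theoretical Results

### 5.1 Every continuous Gaussian field is a limit of rescaled posteriors

**Theorem 1 (Universality).** *Let $d\ge2$, let $Q\subset\mathbb R^d$ be compact, and let $Y$ be a Gaussian field on $Q$ with continuous sample paths and arbitrary mean and covariance. There are training sets with posteriors $g_l$, and deterministic continuous functions $w_l>0$ on $Q$, such that $g_l/w_l\to Y$ in law in $C(Q)$.*

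Safety depends only on signs, so the functions $w_l$ are invisible to a safety evaluation. We use the theorem through the following consequence.

**Corollary 1.** *Let $E_1,\dots,E_n$ be non-redundant, with points $x_i$ as in Section 4.1. Let $X$ be a Gaussian vector in $\mathbb R^n$ whose coordinates have positive variance. Along some sequence of training sets,*
$$\big(\mathbf 1\{g>0\text{ on }E_i\},\ \mathbf 1\{g(x_i)>0\}\big)_{i\le n}\ \to\ \big(\mathbf 1\{X_i>0\},\ \mathbf 1\{X_i>0\}\big)_{i\le n}\quad\text{in law}.$$

### 5.2 The convergence rate that holds for all data

**Theorem 2.** *Let $d\ge 2$, let $h$ be continuous and injective, and let $m\ge2$.*

1. *For every training set, the greedy points satisfy $r(D_m)\le 1/(m-1)$.*
2. *For some training set, every $D$ with $|D|\le m$ satisfies $r(D)>1/(\mathrm e(m+1))$.*
3. *For every $\epsilon\in(0,1)$ there is a training set on which the algorithm stops at $m=2$ and returns $\xi_2>1-\epsilon$, although $\xi(h([0,1]))<\epsilon$.*

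Part 1 is elementary. It removes $\kappa$, the equidistant points and the data-dependent constant from the rate of [Zimmer et al., 2020]. Part 2 shows that no discretization rule has a better data-independent order, even on a short straight segment. Part 3 shows that $\epsilon$-safety gives no data-independent guarantee for the continuous path. Since $\lambda>0$, all these posteriors have positive variance and satisfy Assumption 1 of that paper.

## 6 Certificates for the Gaussian Process Probabilistic Roadmap

### 6.1 Edges as Convex Sets

For $p\in(1/2,1)$ and $c=\Phi^{-1}(p)$, define
$$\rho(p)=\min_{a\in\mathbb R}\int_{-\infty}^c \mathrm e^{at}\varphi(t)\,dt=\min_{a\in\mathbb R}\ \mathrm e^{a^2/2}\,\Phi(c-a).\tag{1}$$
The objective has positive second derivative and tends to infinity in both directions. Hence the minimizer $a=a(p)$ is unique and smooth in $p$, and it satisfies $a=\varphi(c-a)/\Phi(c-a)>0$. The density
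$$\mathrm e^{at}\varphi(t)\mathbf 1\{t<c\}/\rho(p)\tag{2}$$
has mean zero and variance $\sigma(p)^2=1-ac$. Restricting the integral in (1) to $[-c,c]$, and comparing with $a=0$, shows that $2p-1<\rho(p)<p$.

**Theorem 3.** *If $K_1,\dots,K_n$ are convex subsets of a Euclidean space with $\gamma(K_i)\ge p_i\in(1/2,1)$, then*
$$\gamma(K_1\cap\dots\cap K_n)\ge\prod_i\rho(p_i).$$

### 6.2 The Optimal Edge Weights

**Theorem 4.** *Let $E_1,\dots,E_n$ be compact and let $p_1,\dots,p_n\in(1/2,1)$.*

1. *For every GP with continuous sample paths, $\xi(E_i)\ge p_i$ for all $i$ implies $\xi(\bigcup_iE_i)\ge\prod_i\rho(p_i)$.*
2. *If $d\ge2$, $n\ge2$ and the sets are non-redundant, then*
$$\prod_i\rho(p_i)\ \le\ \Xi(p_1,\dots,p_n)\ \le\ \frac{\sqrt{2\pi}}{\min_i\sigma(p_i)}\prod_i\rho(p_i).$$
*If all $p_i\ge p_{\min}>1/2$, the prefactor is bounded in terms of $p_{\min}$ alone.*
3. *In the setting of part 2, with all $p_i$ equal to a fixed $p$,*
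$$\limsup_{n\to\infty}\frac{\Xi(p,\dots,p)}{\rho(p)^n}\le\frac{\mathrm e^{-ac/2}}{\sqrt{1-ac}}.$$

Taking $n$-th roots in part 2 identifies the best edge weights.

**Corollary 2.** *If a nonnegative function $\omega$ on $(1/2,1)$ satisfies $\Xi(p_1,\dots,p_n)\ge\prod_i\omega(p_i)$ for all paths, then $\omega\le\rho$.*

Thus a shortest path search with weights $-\log\rho(p_i)$ returns a valid safety certificate, and no weight can be lowered. Part 1 also applies when the $E_i$ are finite discretizations, in which case it certifies the discretized path.

**Remark 1.** The condition $p_{\min}>1/2$ is necessary. Apply Corollary 1 to $X=(c+Z,c-Z)$ with $Z$ standard normal, and let $c\downarrow0$. This gives $\Xi(1/2,1/2)=0$ for any two non-redundant edges.

## 7 Evaluation

We compare the formulas for edges that are each safe with probability $0.9$, where $\rho(0.9)\approx0.8753$.

| Rule | $n=5$ | $n=10$ | $n=20$ | Valid for all paths? |
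|---|---|---|---|---|
| Union bound | 0.500 | 0 | 0 | yes |
| $(2p-1)^n$ | 0.328 | 0.107 | 0.012 | yes |
| $\rho(p)^n$ | 0.514 | 0.264 | 0.070 | yes |
| $p^n$ | 0.590 | 0.349 | 0.122 | no |

The constant in part 3 of Theorem 4 is about $1.048$ here. For long paths, no certificate based on these edge probabilities can therefore exceed ours by more than five percent.

## 8 Conclusion

In dimension at least two, rescaled Gaussian kernel posteriors approximate all continuous Gaussian fields on a compact set. This fixes the order of the data-independent discretization rate and, together with Theorem 3, the optimal multiplicative roadmap certificate. We have not determined the exact constant in Theorem 2, the exact value of $\Xi$, or how many observations the worst cases require.

## References

[Baranovsky, 2001] Baranovsky, V. (2001). The variety of pairs of commuting nilpotent matrices is irreducible. *Transformation Groups*, 6.

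[de Boor and Shekhtman, 2008] de Boor, C. and Shekhtman, B. (2008). On the pointwise limits of bivariate Lagrange projectors. *Linear Algebra and its Applications*, 429.

[Guestrin and Ormoneit, 2001] Guestrin, C. and Ormoneit, D. (2001). Robust combination of local controllers. In *UAI*.

[Guralnick, 1992] Guralnick, R. M. (1992). A note on commuting pairs of matrices. *Linear and Multilinear Algebra*, 31.

[Janson et al., 2015] Janson, L., Schmerling, E., and Pavone, M. (2015). Monte Carlo motion planning for robot trajectory optimization under uncertainty. arXiv:1504.08053.

[Karvonen and Oates, 2026] Karvonen, T. and Oates, C. J. (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.

[Lovász and Vempala, 2007] Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30.

[Motzkin and Taussky, 1955] Motzkin, T. S. and Taussky, O. (1955). Pairs of matrices with property L. II. *Transactions of the AMS*, 80.

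[Mulgund, 2026a] Mulgund, A. (2026). Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture. arXiv:2607.14087.

[Mulgund, 2026b] Mulgund, A. (2026). Stochastic domination of Gaussian maxima by the regular simplex. arXiv:2609.28452.

[Nakamura and Tsuji, 2025] Nakamura, S. and Tsuji, H. (2025). The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337.

[Royen, 2014] Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, 48.

[Stein, 2011] Stein, M. L. (2011). When does the screening effect hold? *Annals of Statistics*, 39.

[Tebbe et al., 2024] Tebbe, J., Zimmer, C., Steland, A., Lange-Hegermann, M., and Mies, F. (2024). Efficiently computable safety bounds for Gaussian processes in active learning. In *AISTATS*.

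[Vazquez and Bect, 2010] Vazquez, E. and Bect, J. (2010). Pointwise consistency of the kriging predictor with known mean and covariance functions. In *mODa 9*.

[Zimmer et al., 2020] Zimmer, C., Driess, D., Meister, M., and Nguyen-Tuong, D. (2020). Adaptive discretization for probabilistic safety cost functions evaluation. In *AISTATS*.

## A Appendix: Proofs

### A.1 The posterior as a random power series

Write $x=(u,v)$ with $u\in\mathbb R^2$ and $v\in\mathbb R^{d-2}$. If $d=2$, the variable $v$ is absent and products over its coordinates equal 1. After an affine change of coordinates, $\Lambda_g$ is the identity and, for some $R$,
$$Q\subset\{u_1\ge1,\quad 0\le u_2\le u_1/4,\quad v_l\ge1\text{ for all }l,\quad |x|\le R\}.$$

Let $\mathcal F$ be the real Hilbert space with orthonormal basis $e_\nu(x)=x^\nu/\sqrt{\nu!}$, $\nu\in\mathbb N_0^d$. We use the same notation for normalized monomials in $u$ or $v$ alone. Elements of $\mathcal F$ are entire, with
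$$|f(\zeta)|\le\|f\|\,\mathrm e^{|\zeta|^2/2}\qquad(\zeta\in\mathbb C^d).\tag{3}$$
Since $\sum_\nu e_\nu(x)e_\nu(x')=\mathrm e^{\langle x,x'\rangle}$, the prior is $\lambda_g\mathrm e^{-|x|^2/2}G$, where $G=\sum_\nu\eta_\nu e_\nu$ has independent standard normal coefficients.

For an operator $0\preceq C\preceq1$ on $\mathcal F$, let $G_C=\sum_\nu\eta_\nu e_\nu$ have centered jointly Gaussian coefficients with covariances $\langle Ce_\nu,e_{\nu'}\rangle$. All variances are at most 1, and $\sum_\nu\sup_B|e_\nu|<\infty$ for bounded $B\subset\mathbb C^d$. Hence $G_C$ is almost surely entire, and the expected tails of the series tend to zero uniformly in $C$. It follows that
$$f_l\to f\text{ in }\mathcal F,\quad C_l\to C\text{ strongly}\quad\Longrightarrow\quad f_l+G_{C_l}\to f+G_C\text{ in law in }C(Q).\tag{4}$$

Call a field *attainable* if it is a limit in law in $C(Q)$ of posteriors of $G$. Convergence in law is metrizable, so limits of attainable fields are attainable.

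### A.2 What clusters of observations can enforce

The first lemma is a real version of the Motzkin–Taussky theorem. The proof follows [Guralnick, 1992], with a choice of Jordan basis as in [Baranovsky, 2001] to keep the eigenvalues real.

**Lemma 1.** *Every pair $(A,B)$ of commuting nilpotent operators on a finite-dimensional real space $\mathcal V$ is a limit of pairs that are simultaneously diagonalizable over $\mathbb R$.*

*Proof.* Let $\mathcal W_j$ be the image of $\ker A^j$ in $\mathcal V/A\mathcal V$. The operator $B$ acts nilpotently on this quotient and preserves each $\mathcal W_j$. So the quotient has a basis $(\bar y_i)$, adapted to $\mathcal W_1\subset\mathcal W_2\subset\cdots$, in which $B$ is strictly triangular.

Lift each $\bar y_i\in\mathcal W_j\setminus\mathcal W_{j-1}$ to some $y_i\in\ker A^j$. Since $A$ is nilpotent, the spaces $\mathbb R[A]y_i$ span $\mathcal V$. Their dimensions sum to at most $\sum_j j\dim(\mathcal W_j/\mathcal W_{j-1})$. This equals $\dim\mathcal V$, because $\dim(\mathcal W_j/\mathcal W_{j-1})$ is the number of Jordan blocks of size $j$. Therefore $\mathcal V=\bigoplus_i\mathbb R[A]y_i$.

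Let $S$ act as $A+i\cdot\mathrm{id}$ on the $i$-th summand, $i=1,2,\dots$. It commutes with $A$. It also has a cyclic vector $y$, since it has one Jordan block per eigenvalue. Put $B_t=B+tS$ for real $t$.

On $\mathcal V/A\mathcal V$, the operator $B_t$ is triangular. The map $A^j$ sends this quotient onto $A^j\mathcal V/A^{j+1}\mathcal V$ and commutes with $B_t$. Hence all eigenvalues of $B_t$ on $\mathcal V$ are real.

The polynomial $t\mapsto\det(y,B_ty,B_t^2y,\dots)$ has leading coefficient $\det(y,Sy,S^2y,\dots)\ne0$. So $B_t$ is cyclic for all small $t\ne0$. As $A$ commutes with it, $A=q(B_t)$ for a real polynomial $q$.

Finally, triangularize $B_t$ over $\mathbb R$ and perturb its diagonal to obtain $B'$ with distinct real eigenvalues. The pair $(q(B'),B')$ is simultaneously diagonalizable and arbitrarily close to $(A,B_t)$. ∎

A *planar condition* consists of a base point $x_0\in\mathbb R^d$, two distinct coordinate unit vectors $d_1,d_2$, and an ideal $I\subset\mathbb R[s_1,s_2]$ containing all monomials of some degree. An entire function $F$ satisfies the condition if the Taylor series of $F(x_0+s_1d_1+s_2d_2)$ is zero in $\mathbb R[s_1,s_2]/I$.

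**Lemma 2.** *Let $H\subset\mathcal F$ be defined by countably many planar conditions with distinct base points, and let $\Pi$ be the orthogonal projection onto $H$. For every $f\in\mathcal F$, the field $(1-\Pi)f+G_\Pi$ is attainable. Moreover, $G_\Pi$ almost surely satisfies all the conditions.*

*Proof.* First suppose that $H$ consists of the functions vanishing on a finite set $T$. Define the surjection
$$LF=\big(\lambda_g\mathrm e^{-|x|^2/2}F(x)\big)_{x\in T}.$$
Use each point of $T$ as an input $l$ times, with outputs $Lf$. The posterior of $G$ is then $O_lf+G_{1-O_l}$, where
$$O_l=L^*(LL^*+\lambda^2/l)^{-1}L.$$
As $l\to\infty$, we have $O_l\to1-\Pi$, and (4) applies.

Next suppose that there are finitely many planar conditions. For each one, let $A$ and $B$ be multiplication by $s_1$ and $s_2$ on $\mathcal V=\mathbb R[s_1,s_2]/I$. They commute and are nilpotent. The condition states that
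$$F(x_0+Ad_1+Bd_2)\,[1]=0,$$
where the operator is defined by the Taylor series and $[1]\in\mathcal V$ is the class of the constant 1.

Collect the left-hand sides into one map $L:\mathcal F\to\bigoplus\mathcal V$. It is onto, because a polynomial can have arbitrary finite jets at distinct points. By (3) and Cauchy's estimates, $L$ depends continuously in operator norm on the commuting pairs $(A,B)$.

Replace each pair by a nearby pair from Lemma 1, and call the new map $L'$. It is still onto. The projection $1-L'^*(L'L'^*)^{-1}L'$ onto its kernel is arbitrarily close to $\Pi$. In the common eigenbases, every coordinate of $L'F$ is a multiple of the value of $F$ at one real point. So $\ker L'$ is of the kind already treated, and (4) applies again.

For countably many conditions, the projections belonging to the first $l$ conditions decrease strongly to $\Pi$. One more use of (4) proves attainability.

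For the last claim, each condition is a finite set of equations $\ell(F)=0$, where $\ell$ is a finite combination of derivatives at a point. The representer $\ell^\sharp\in\mathcal F$ of $\ell$ is orthogonal to $H$. Thus $\ell(G_\Pi)=\sum_\nu\eta_\nu\ell(e_\nu)$ has mean zero and variance $\|\Pi\ell^\sharp\|^2=0$. ∎

### A.3 Proof of Theorem 1

Using finer and finer partitions of unity $(\chi_i)$, the field $Y$ is an almost sure uniform limit of finite sums $\sum_iY(x_i)\chi_i$. Each $\chi_i$ is a uniform limit of polynomials. By a diagonal argument, it suffices to treat
$$Y=f_0+\sum_{j=1}^qZ_jf_j,$$
where the $Z_j$ are independent standard normal variables and the $f_j$ are polynomials of degree at most $s$.

**Step 1: the ideal.** Put $N=s+5$. Let $M\ge 4qN$ be a large even integer. Below, $\mathcal O(\cdot)$ refers to $M\to\infty$ with $Q$ and the $f_j$ fixed. Define
$$\delta=M^{-(s+2)/2},\qquad W(u)=\sum_{b=0}^{M/2}e_{(M-b,b)}(u),\qquad V(v)=\prod_l\frac{v_l^M}{\sqrt{M!}},\qquad w=\delta WV.$$
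For $1\le j\le q$, set
$$b_j=M/2+jN,\qquad J_j(u)=e_{(M-b_j,b_j)}(u),\qquad U_j=J_j+\delta Wf_j.$$
Let $I_v\subset\mathbb R[u]$ be generated by $U_1(\cdot,v),\dots,U_q(\cdot,v)$ and all monomials of degree $M+N$. We impose the following conditions on $F$.

* **(A)** For each rational $v$, the Taylor series of $F(\cdot,v)$ at $u=0$ is zero modulo $I_v$.
* **(B)** For each $l$, the function $F$ vanishes to order $M$ in direction $v_l$ at every point of a countable dense subset of $\{v_l=0\}$.

We choose the subsets in (B) disjoint from each other and from $\{u=0\}$. Each condition in (B) is planar, with directions $u_1,v_l$ and ideal $(s_1,s_2^M)$. So Lemma 2 applies. Let $H$ and $\Pi$ be the resulting subspace and projection. Note that $U_jV\in H$.

**Step 2: the form of a solution.** Let $F=\sum_\nu\eta_\nu e_\nu$ be entire and satisfy (A) and (B). By (B) and continuity, every monomial in $F$ has degree at least $M$ in each $v_l$. For $\beta\in\mathbb N_0^{d-2}$, write $V_\beta=e_{(M,\dots,M)+\beta}(v)$, so that $V_0=V$.

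For $\alpha\in\mathbb N_0^2$ with $|\alpha|<N$, let $f_{j\alpha}$ be the part of $u^\alpha f_j$ of degree less than $N$ in $u$. It does not depend on $M$, and $f_{j0}=f_j$. Modulo monomials of degree at least $M+N$, the ideal $I_v$ is spanned by
$$u^\alpha J_j+\delta Wf_{j\alpha},\qquad 1\le j\le q,\quad|\alpha|<N.$$

The monomials $u^\alpha J_j$ are distinct and have degree at least $M/2+N$ in $u_2$. Every monomial of $Wf_{j\alpha}$ has smaller degree in $u_2$. So the coefficient of each spanning element can be read off from the coefficient of $u^\alpha J_j$ in $F$. This gives, for rational $v$ and then by continuity for all $v$,
$$F=\sum_{j,\ |\alpha|<N,\ \beta}\eta_{j\alpha\beta}\,\frac{u^\alpha J_j+\delta Wf_{j\alpha}}{\|u^\alpha J_j\|}\,V_\beta\ +\sum_{|\alpha|\ge M+N,\ \beta}\eta_{\alpha\beta}\,e_\alpha(u)V_\beta.\tag{5}$$
Here $\eta_{j\alpha\beta}$ and $\eta_{\alpha\beta}$ are the coefficients of $F$ at the basis vectors $u^\alpha J_jV_\beta/\|u^\alpha J_j\|$ and $e_\alpha V_\beta$. We abbreviate $\eta_j=\eta_{j00}$.

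**Step 3: sizes on $Q$.** The binomial theorem gives $\sum_{|\alpha|=i}e_\alpha(u)^2=|u|^{2i}/i!$. Since $0\le u_2\le u_1/4$ on $Q$,
$$\sum_{b>M/2}e_{(M-b,b)}(u)^2\le 2^M4^{-M}\,\frac{|u|^{2M}}{M!}.$$
The terms of $W$ are nonnegative on $Q$, so $W^2$ is at least the sum of their squares. Hence, on $Q$,
$$W\ge\frac{|u|^M}{2\sqrt{M!}},\qquad |J_j|\le2^{1-M/2}W.$$
In particular, $w>0$ on $Q$. Comparing factorials also gives
$$|V_\beta|\le\Big(\frac R{\sqrt M}\Big)^{|\beta|}V,\qquad |e_\alpha|\le2\Big(\frac R{\sqrt M}\Big)^{i}W\ \text{ for }|\alpha|=M+i,\qquad \|u^\alpha J_j\|\ge\Big(\frac M4\Big)^{|\alpha|/2}.$$

Divide (5) by $w$ and consider the function multiplying each coefficient.

* The function multiplying $\eta_j$ is $f_j+J_j/(\delta W)$. It differs from $f_j$ by at most $2^{1-M/2}/\delta$.
* Every other function in the first sum is $\mathcal O\big(M^{-|\alpha|/2}(R/\sqrt M)^{|\beta|}\big)$ with $(\alpha,\beta)\ne(0,0)$. These bounds sum to $\mathcal O(M^{-1/2})$.
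* The suprema of the functions in the second sum total at most
$$\mathcal O(\delta^{-1})\sum_{i\ge N}(M+i+1)\Big(\frac R{\sqrt M}\Big)^i=\mathcal O\big(M^{(s+4-N)/2}\big)=\mathcal O(M^{-1/2}).$$

Therefore there are numbers $\theta_\nu\ge0$, independent of $F$, such that
$$\sup_Q\Big|\frac Fw-\sum_{j=1}^q\eta_jf_j\Big|\le\sum_\nu\theta_\nu|\eta_\nu|,\qquad\sum_\nu\theta_\nu=\mathcal O(M^{-1/2}).\tag{6}$$

**Step 4: sizes in $\mathcal F$.** The function $WV$ is a sum of $M/2+1$ basis vectors, all of whose exponents are at most $M$. Multiplication by a monomial of degree at most $s$ sends them to orthogonal vectors of norm at most $(M+s)^{s/2}$. Hence
$$\|wf_j\|=\mathcal O\big(\delta M^{(s+1)/2}\big)=\mathcal O(M^{-1/2}),\qquad0\le j\le q.\tag{7}$$
Since $J_jV+wf_j=U_jV\in H$, it follows that $\|\Pi(J_jV)-J_jV\|\to0$ for $j\ge1$.

**Step 5: the limit.** Take $F=G_\Pi$, which satisfies (A) and (B) almost surely by Lemma 2. The vectors $J_jV$ are orthonormal, so Step 4 shows that the covariance matrix of $(\eta_1,\dots,\eta_q)$ tends to the identity. Also $\mathbb E|\eta_\nu|\le1$ for every $\nu$. By (6),
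$$G_\Pi/w\to\sum_jZ_jf_j\quad\text{in law in }C(Q).$$

Next take $F=\Pi(wf_0)$. By (7), its coefficients are uniformly $\mathcal O(M^{-1/2})$. So (6) gives $\Pi(wf_0)/w\to0$ uniformly on $Q$. Altogether,
$$\frac{(1-\Pi)(wf_0)+G_\Pi}{w}\to Y\quad\text{in law as }M\to\infty.$$
For each $M$, the numerator is attainable by Lemma 2. A diagonal choice of training sets proves the theorem, with the positive functions $\lambda_g\mathrm e^{-|x|^2/2}w$ as weights. ∎

### A.4 Proofs of Corollary 1 and Theorem 2

*Corollary 1.* Let $Q=\bigcup_iE_i$. Choose continuous functions $\chi_i:Q\to[0,1]$ with $\chi_i(x_i)=1$ and $\chi_i=0$ on every $E_j$ with $j\ne i$. Put
$$Y=1+\sum_i(X_i-1)\chi_i.$$
On $E_i$, this field lies between 1 and $X_i$, and it equals $X_i$ at $x_i$. So $\min_{E_i}Y$ and $Y(x_i)$ both have the sign of $X_i$ and are almost surely nonzero. The claim follows from Theorem 1 and the continuous mapping theorem. ∎

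*Theorem 2.* The numbers $r(D_j)=\xi_j-\xi_{j+1}$ are nonincreasing in $j$. Hence $(m-1)r(D_m)\le\sum_{j=2}^mr(D_j)\le1$, which is part 1.

For part 2, cut the path into $m+1$ consecutive closed arcs $E_i$. They are non-redundant because $h$ is injective. Apply Corollary 1 to independent $X_i$ with $P(X_i\le0)=1/(m+1)$. Each event
$$B_i=\{g(x_i)\le0,\ g>0\text{ on }E_j\text{ for all }j\ne i\}$$
then has limiting probability
$$\frac1{m+1}\Big(\frac m{m+1}\Big)^m>\frac1{\mathrm e(m+1)}.$$
Fix a training set for which every $P(B_i)$ exceeds $1/(\mathrm e(m+1))$. If $|D|\le m$, then $h(D)$ misses one of the $m+1$ disjoint sets $E_i\setminus\bigcup_{j\ne i}E_j$. For this $i$ we have $r(D)\ge P(B_i)$.

For part 3, use $n$ arcs with $(1-\epsilon/4)^n<\epsilon$, and independent $X_i$ with $P(X_i\le0)=\epsilon/4$. Corollary 1 gives a training set with $\xi(E_i)>1-\epsilon/2$ for all $i$ and $\xi(\bigcup_iE_i)<\epsilon$. Every point of the path is then unsafe with probability less than $\epsilon/2$. Thus $r(D_2)<\epsilon$ and $\xi_2>1-\epsilon$. ∎

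### A.5 Proof of Theorem 3

We use the following result [Nakamura and Tsuji, 2025, Theorem 2.4 with Lemma 2.6]. *If $F_1,\dots,F_n$ are nonnegative log-concave functions with $0<\int F_i\,d\gamma<\infty$ and $\int xF_i(x)\,d\gamma(x)=0$, then*
$$\int\prod_iF_i\,d\gamma\ge\prod_i\int F_i\,d\gamma.\tag{8}$$

Since $\rho$ is continuous, we may assume that the $K_i$ are bounded and open. Each contains the origin, because otherwise it would lie in a half-space of measure $1/2$. For $b\in K_i$, define
$$\kappa_i(b)=\min_a\int_{K_i-b}\mathrm e^{\langle a,x\rangle}d\gamma(x)=\min_a\ \mathrm e^{|a|^2/2}\,\gamma(K_i-b-a).\tag{9}$$
The objective has positive definite Hessian. It tends to infinity with $|a|$, since $K_i-b$ contains a ball around 0. So the minimizer $a_i(b)$ is unique, and it is smooth in $b$ by the implicit function theorem. Its first-order condition says that
$$F_i(x)=\mathrm e^{\langle a_i(b),x\rangle}\mathbf 1_{K_i-b}(x)$$
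is centered as required in (8).

Substituting $y=a+b$ in (9) gives
$$\log\kappa_i(b)=\min_y\big(|y-b|^2/2+\log\gamma(K_i-y)\big).$$
Hence $\nabla\log\kappa_i(b)=-a_i(b)$.

If $b$ has distance $t$ from $\partial K_i$, then $K_i-b$ lies in a half-space of measure $\Phi(t)$. Thus $\kappa_i(b)\le\mathrm e^{a^2/2}\Phi(t-a)$ for every real $a$. Letting $t\to0$ and then $a\to\infty$ shows that $\kappa_i$ tends to zero at the boundary. Therefore
$$\Psi(b)=-|b|^2/2+\sum_i\log\kappa_i(b)$$
attains its maximum at some $b$ in the open set $K=\bigcap_iK_i$. At this point, $\sum_ia_i(b)=-b$. Inequality (8) now gives
$$\prod_i\kappa_i(b)\le\int_{K-b}\mathrm e^{-\langle b,x\rangle}d\gamma(x)=\mathrm e^{|b|^2/2}\gamma(K).$$
So $\gamma(K)\ge\mathrm e^{\Psi(b)}\ge\mathrm e^{\Psi(0)}=\prod_i\kappa_i(0)$.

It remains to bound $\kappa_i(0)$. Among sets of measure at least $p_i=\Phi(c_i)$, the integral of $\mathrm e^{\langle a,x\rangle}$ with $a\neq0$ is smallest on the sublevel set $\{\langle a,x\rangle<c_i|a|\}$. There it equals $\mathrm e^{|a|^2/2}\Phi(c_i-|a|)\ge\rho(p_i)$. For $a=0$, the integral is at least $p_i>\rho(p_i)$. Hence $\kappa_i(0)\ge\rho(p_i)$. ∎

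### A.6 Proof of Theorem 4

*Part 1.* Fix $p_i'\in(1/2,p_i)$. Choose $t>0$ with $P(\min_{E_i}g\ge t)\ge p_i'$ for all $i$, and let $T_i\subset E_i$ be finite. The values of $g$ on $\bigcup_iT_i$ are an affine image of a standard Gaussian vector. In terms of that vector, the events $\{g\ge t\text{ on }T_i\}$ are convex sets. Theorem 3 gives
$$P\Big(g\ge t\text{ on }\bigcup_iT_i\Big)\ge\prod_i\rho(p_i').$$
Let each $T_i$ increase to a dense subset of $E_i$, and then let $p_i'\uparrow p_i$.

*Part 2.* The lower bound is part 1. For the upper bound, put $c_i=\Phi^{-1}(p_i)$ and $a_i=a(p_i)$, and write $\mathbf a=(a_1,\dots,a_n)$. Let $Z$ be a standard Gaussian vector on the hyperplane $\mathbf a^\perp\subset\mathbb R^n$, and set $X_i=c_i-Z_i$.

The variance of $Z_i$ is $1-a_i^2/|\mathbf a|^2\in(0,1)$, so $P(X_i>0)>p_i$. Corollary 1 therefore gives
$$\Xi(p_1,\dots,p_n)\le P(Z_i<c_i\text{ for all }i)=\sqrt{2\pi}\int_{\mathbf a^\perp}\prod_i\varphi(z_i)\mathbf 1\{z_i<c_i\}\,dS(z),$$
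where $dS$ is surface measure. On $\mathbf a^\perp$ we may insert the factor $\prod_i\mathrm e^{a_iz_i}=1$. The right-hand side becomes
$$\sqrt{2\pi}\,|\mathbf a|\,\psi(0)\prod_i\rho(p_i).\tag{10}$$
Here $\psi$ is the density of $\sum_ia_i\tau_i$, where the $\tau_i$ are independent and $\tau_i$ has density (2) with $p=p_i$.

The density $\psi$ is log-concave, with variance $\sum_ia_i^2\sigma(p_i)^2$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation [Lovász and Vempala, 2007, Lemma 5.5]. Thus $|\mathbf a|\psi(0)\le1/\min_i\sigma(p_i)$, which proves the upper bound.

The function $\sigma$ is continuous and positive. From $ac<1$ we get $a\le2\varphi(c-1/c)$ for $c\ge1$, so $\sigma(p)\to1$ as $p\to1$. Hence $\sigma$ is bounded away from zero on $[p_{\min},1)$.

*Part 3.* Repeat the construction with the common threshold $c_n=c\sqrt{1-1/n}+n^{-2}$ and its tilt $a(\Phi(c_n))$. Each $Z_i$ has variance $1-1/n$, so $P(X_i>0)>p$ still holds. Hence (10) bounds $\Xi(p,\dots,p)$, with $\Phi(c_n)$ in place of each $p_i$.

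Differentiating (1) gives $\frac{d}{dc}\log\rho(\Phi(c))=a$. Therefore
$$\rho(\Phi(c_n))^n/\rho(p)^n\to\mathrm e^{-ac/2}.$$
By Lyapunov's central limit theorem, the standardized sum of the $\tau_i$ converges in law to a standard normal variable. Its densities are log-concave, so they also converge pointwise. It follows that $\sqrt{2\pi}\,|\mathbf a|\,\psi(0)\to1/\sigma(p)$, which completes the proof. ∎
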